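# Asymptotically sharp lower bounds for split feasibility problems with firmly nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast one can solve $Ax\in F(T)$ when $T$ is a firmly nonexpansive mapping given by an oracle. Suppose that $\|A\|\le 1$, that a solution lies within distance $1$ of the starting point, and that $\operatorname{dist}(w,F(T))\le\kappa\|w-Tw\|$ for all $w$, with $\kappa$ known. In the worst case over all Hilbert spaces, the best residual after $n$ evaluations of $T$ is $\gamma(\kappa)/\sqrt n+O(1/n)$, where $\gamma(\kappa)=\sqrt{\kappa-1}/\kappa$ for $\kappa\le2$ and $\gamma(\kappa)=1/2$ for $\kappa\ge2$. The lower bound allows randomization, parallel queries and arbitrary local information about $T$. With half the constant, it also holds under the hypothesis of Tang and Chang that $\|w-Tw\|$ is convex. The upper bound is attained by the best iterate of a strongly convergent algorithm. For finite $\kappa$, the best worst-case distance from $Ax$ to $F(T)$ is $\sqrt{(\kappa-1)/n}+O(\kappa/n)$.

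**MSC:** 47J25; 47H09; 90C25; 90C60

**Keywords:** split feasibility problem; firmly nonexpansive mapping; convex displacement; linear regularity; lower bound

## 1 Introduction

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces, and let $C\subset H_1$ and $Q\subset H_2$ be closed and convex. The split feasibility problem of Censor and Elfving [1] asks for a point $x$ with
$$x\in C,\qquad Ax\in Q. \tag{1.1}$$
Byrne's CQ algorithm [2] applies gradient projection to $\frac12\|(I-P_Q)Ax\|^2$. López *et al.* [3] removed $\|A\|$ from its stepsize, and He and Zhao [4] gave a strongly convergent relaxed version.

Tang and Chang [5] proposed a two-step algorithm for the fixed point setting (compare [6]) in which $C=F(S)$ and $Q=F(T_1)\cap F(T_2)$. Their mappings are firmly nonexpansive, and the displacement functions $\|(I-T_i)w\|$ are convex. For such a mapping $T$, Lemma 2.1 of [5] asserts that
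$$f(x)=\tfrac12\|(I-T)Ax\|^2\quad\text{has the Lipschitz gradient}\quad A^*(I-T)Ax. \tag{1.2}$$
If this were so, Nesterov's method [7] would reduce the residual $\|(I-T)Ax\|$ to $O(1/n)$ in $n$ steps.

However, (1.2) fails for $A=I$ and $T=I/2$. The iteration of [5] is defined through $A^*(I-T)A$ and remains meaningful, and there are still reasons to hope that it can be accelerated. The function $f$ is convex, so its true subgradients could be used. Formula (1.2) is nearly correct when $T$ is nearly a projection. Moreover, for a single nonexpansive equation, Halpern's iteration has residual $O(1/n)$ without any gradient structure [8, 9].

The purpose of this article is to find out how much improvement is possible. We take $S=I$ and $T_1=T_2=T$; the general case is discussed in Remark 3.5. We call $T$ *$\kappa$-regular* if
$$\operatorname{dist}(w,F(T))\le\kappa\|(I-T)w\|,\quad w\in H_2. \tag{1.3}$$
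This is the linear regularity of [10, 11], and $\kappa=\infty$ means that no condition is imposed. Lemma 2.1 below shows that $\kappa-1$ measures the failure of (1.2). Put
$$\gamma(\kappa)=\begin{cases}\sqrt{\kappa-1}/\kappa,&1\le\kappa\le2,\\ 1/2,&2\le\kappa\le\infty.\end{cases}$$
After normalization, we prove that the optimal worst-case residual is
$$\frac{\gamma(\kappa)}{\sqrt n}+O\Big(\frac1n\Big),$$
uniformly in $\kappa$. Thus the rate $1/n$ is available only for $\kappa=1$, which is the case of projections, and (1.3) improves the leading constant exactly when $\kappa<2$. Convexity of the displacement can reduce that constant by at most a factor of two, even for methods that receive true subgradients and all existing derivatives. We also find the sharp constant for $\operatorname{dist}(Ax,Q)$.

The closest lower bounds for fixed point problems that we know concern a single mapping. For nonexpansive mappings they have order $1/n$, and are due to Park and Ryu [12] for values and to Jang and Ryu [13] for derivatives of any finite order. The linear rates for CQ-type methods in [11] need regularity assumptions beyond (1.3). Devolder, Glineur and Nesterov [14, 15] showed that inexact gradients limit acceleration and introduced intermediate methods; see [16] for relative errors. In those models the oracle may choose its errors freely within a tolerance. Here every answer is exact and comes from one firmly nonexpansive mapping.

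Our lower bounds use the hidden maximum of affine functions of Nemirovsky and Yudin [17], whose parallel and randomized versions are studied in [18, 19]. The new step is Lemma 2.3. It realizes a multiple of this maximum as the displacement of a firmly nonexpansive mapping that does not disclose the hidden functions, and it gives a second mapping with the sharp constant. The matching algorithm combines a known inequality for Halpern's iteration [9, 12], an accelerated outer loop in the spirit of [20], bounded momentum as in [15], and Haugazeau's projection step (see [21]).

## 2 Preliminaries and lemmas

For a firmly nonexpansive $T:H_2\to H_2$ we write
$$G=I-T,\qquad d_T(w)=\|Gw\|,\qquad Q=F(T),\qquad \Gamma=A^{-1}(Q),$$
and we assume $\Gamma\neq\emptyset$. We use the following standard facts [21]. The mapping $T$ is firmly nonexpansive if and only if $2T-I$ is nonexpansive, and if and only if
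$$\langle Gw-Gw',w-w'\rangle\ge\|Gw-Gw'\|^2,\quad w,w'\in H_2. \tag{2.1}$$
The set $Q$ is closed and convex, and $d_T\le\operatorname{dist}(\cdot,Q)$. If $w_i\rightharpoonup w$ and $Gw_i\to0$, then $w\in Q$.

An *$n$-round method* knows $H_1,H_2,A,\kappa,n$ and a starting point $u\in H_1$. It assigns to $T$ finite query sets $Z_1(T),\dots,Z_n(T)\subset H_2$ and an output $\hat x(T)\in H_1$, subject to two rules:

- $Z_1$ does not depend on $T$.
- If $T'=T$ on a neighbourhood of $Z_1(T)\cup\dots\cup Z_k(T)$, then $Z_{k+1}(T')=Z_{k+1}(T)$ when $k<n$, and $\hat x(T')=\hat x(T)$ when $k=n$.

A method may therefore use values of $T$, its derivatives where they exist, and subgradients of $d_T$ when $d_T$ is convex. We allow the method to be chosen at random, provided that for each fixed $T$ the queries, their number and the output are random variables.

Let $\mathcal R_n(\kappa)$ be the infimum of all $r$ with the following property. For all $H_1,H_2,A,u$ with $\|A\|\le1$, some $n$-round method satisfies
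$$\mathbb E\,d_T(A\hat x)\le r$$
for every $\kappa$-regular firmly nonexpansive $T$ with $\operatorname{dist}(u,\Gamma)\le1$. Define $\mathcal R_n^{\rm c}(\kappa)$ in the same way, but admit only mappings with convex $d_T$. Define $\mathcal D_n(\kappa)$ like $\mathcal R_n(\kappa)$, with $\operatorname{dist}(A\hat x,Q)$ in place of $d_T(A\hat x)$. If the normalization is changed to $\|A\|\le L$ and $\operatorname{dist}(u,\Gamma)\le R$, these quantities are multiplied by $LR$.

We first give the correct form of (1.2).

**Lemma 2.1** *Let $T$ be firmly nonexpansive with $Q\ne\emptyset$ and $d_T$ convex. Consider the property*
$$\|\xi-(I-T)w\|\le\eta\,d_T(w)\quad\text{for all }w\in H_2,\ \xi\in\partial\big(\tfrac12d_T^2\big)(w). \tag{2.2}$$

(i) *If $T$ is $\kappa$-regular, then* (2.2) *holds with $\eta=\sqrt{1-\kappa^{-2}}$.*

(ii) *If* (2.2) *holds with $\eta<1$, then $T$ is $(1-\eta)^{-1}$-regular.*

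(iii) *Property* (2.2) *holds with $\eta=0$ if and only if $T=P_Q$.*

*Proof* Write $d=d_T$. By the chain rule, $\partial(\frac12d^2)(w)=d(w)\partial d(w)$, so only points outside $Q$ matter.

(i) Let $w\notin Q$, $e=Gw/d(w)$ and $v\in\partial d(w)$. For $y\in H_2$ and $\tau>0$ put $\Delta=G(w+\tau y)-Gw$. By (2.1), $\|\Delta-\tau y/2\|\le\tau\|y\|/2$. Hence
$$\tau\langle v,y\rangle\le\|Gw+\Delta\|-\|Gw\|\le\langle e,\Delta\rangle+\frac{\|\Delta\|^2}{2d(w)}\le\frac\tau2\big(\langle e,y\rangle+\|y\|\big)+O(\tau^2).$$
It follows that $\|v-e/2\|\le1/2$, which is equivalent to $\|v-e\|^2\le1-\|v\|^2$. For finite $\kappa$ we also have
$$d(w)\le\langle v,w-P_Qw\rangle\le\kappa\|v\|d(w),$$
so $\|v\|\ge1/\kappa$. This proves (i).

(ii) Outside $Q$, every subgradient of $d$ has norm at least $1-\eta$. Fix $w$ and $0<\sigma<1-\eta$. The continuous coercive convex function $d+\sigma\|\cdot-w\|$ has a minimizer $q$, and $d$ has a subgradient of norm at most $\sigma$ there. Thus $q\in Q$ and $\sigma\|q-w\|\le d(w)$. Now let $\sigma\uparrow1-\eta$.

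(iii) By (i) and (ii), the property is equivalent to $1$-regularity. Projections are $1$-regular. The converse follows from $\|Tw-P_Qw\|^2\le\operatorname{dist}(w,Q)^2-d(w)^2$. □

The next inequality is known [9, 12]. We include its short proof.

**Lemma 2.2** *Let $N$ be a nonexpansive mapping of a Hilbert space. Given $v_0$, put*
$$v_j=\frac{v_0+jNv_{j-1}}{j+1}\quad(j\ge1),\qquad r_j=\frac{v_j-Nv_j}{2}\quad(j\ge0). \tag{2.3}$$
*Then $\langle r_j,v_0-v_j\rangle\ge j\|r_j\|^2$, and $\|v_j-p\|\le\|v_0-p\|$ for every $p\in F(N)$.*

*Proof* Put $E_j=\langle r_j,v_0-v_j\rangle-j\|r_j\|^2$. By (2.3),
$$v_j-v_{j-1}=\frac{v_0-v_j}{j}-2r_{j-1}=\frac{v_0-v_{j-1}-2jr_{j-1}}{j+1}.$$
Pair the first expression with $r_j$ and the second with $r_{j-1}$. Since $(I-N)/2$ is firmly nonexpansive,
$$0\le\langle r_j-r_{j-1},v_j-v_{j-1}\rangle-\|r_j-r_{j-1}\|^2=\frac{E_j}{j}-\frac{E_{j-1}}{j+1}.$$
As $E_0=0$, all $E_j$ are nonnegative. The second assertion follows by induction. □

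We now construct the hard mappings.

**Lemma 2.3** *Let $s,c>0$ with $s^2+c^2=1$. Let $e_0,e'_1,\dots,e'_m\in H_2$ be orthonormal, and let $\varepsilon_1,\dots,\varepsilon_m\in\mathbb R$. Put*
$$a_j=ce_0+se'_j,\qquad \zeta_j(w)=\langle a_j,w\rangle+s\varepsilon_j,\qquad h_k=\max\{0,\zeta_1,\dots,\zeta_k\}.$$
*There are firmly nonexpansive mappings $T^{(1)},\dots,T^{(m)}$ such that $T^{(k)}$ depends only on $s,\zeta_1,\dots,\zeta_k$, its fixed point set is $\{h_k=0\}$, and*
$$T^{(l)}w=T^{(k)}w\quad\text{whenever }k\le l\text{ and }h_l(w)=h_k(w). \tag{2.4}$$
*They can be chosen to have either one of the following properties.*

(a) *Each $T^{(k)}$ is $c^{-2}$-regular, and $d_{T^{(k)}}\ge c\,h_k$.*

(b) *Provided that $s<c$, each $T^{(k)}$ is $[c(c^2-s^2)]^{-1}$-regular, and $d_{T^{(k)}}=(c^2-s^2)h_k$. In particular, its displacement is convex.*

*Proof* For $\lambda\in\mathbb R^k$ put $\Lambda(\lambda)=\sum_j\lambda_j$ and
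$$|\lambda|_*=\Big\|\sum_j\lambda_ja_j\Big\|=\big(c^2\Lambda(\lambda)^2+s^2\|\lambda\|^2\big)^{1/2}.$$
On $\mathbb R^k_+$ we have $\|\lambda\|\le|\lambda|_*\le\Lambda(\lambda)$. Define $W:\mathbb R^k_+\to\mathbb R^k$ by
$$W_j(\lambda)=\Phi(\lambda)-\mu\sum_{i>j}\lambda_i,$$
where

- in case (a), $\Phi=\Lambda$ and $\mu=2s^2$;
- in case (b), $\Phi=\theta|\cdot|_*$ and $\mu=(2+\theta)s^2$, with $\theta=(c^2-s^2)^{-1}$.

We claim that
$$\langle W(\lambda)-W(\lambda'),\lambda-\lambda'\rangle\ge|\lambda-\lambda'|_*^2,\quad\lambda,\lambda'\in\mathbb R^k_+. \tag{2.5}$$
Let $\lambda\ne\lambda'$, $\alpha=\Lambda(\lambda-\lambda')$ and $\beta=\|\lambda-\lambda'\|$. The right side of (2.5) is $c^2\alpha^2+s^2\beta^2$, and the left side is
$$\alpha\big(\Phi(\lambda)-\Phi(\lambda')\big)-\frac\mu2(\alpha^2-\beta^2). \tag{2.6}$$
In case (a) the two sides are equal. In case (b) we use the identity
$$|\lambda|_*-|\lambda'|_*=\frac{c^2\alpha\,\Lambda(\lambda+\lambda')+s^2\langle\lambda-\lambda',\lambda+\lambda'\rangle}{|\lambda|_*+|\lambda'|_*}.$$
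The denominator lies between $\|\lambda+\lambda'\|$ and $\Lambda(\lambda+\lambda')$. Therefore
$$\alpha\big(|\lambda|_*-|\lambda'|_*\big)\ge c^2\alpha^2-s^2|\alpha|\beta\ge c^2\alpha^2-\frac{s^2}{2}(\alpha^2+\beta^2).$$
Thus (2.6) is at least $(\theta(c^2-s^2)-s^2)\alpha^2+s^2\beta^2=c^2\alpha^2+s^2\beta^2$, which proves (2.5).

A variational inequality with a continuous strongly monotone mapping on a nonempty closed convex subset of $\mathbb R^k$ has exactly one solution [22, Theorem 2.3.3]. Write $\zeta=(\zeta_1,\dots,\zeta_k)$. For each $w$ there is then a unique $\lambda=\lambda(w)$ with
$$\lambda\ge0,\qquad W(\lambda)\ge\zeta(w),\qquad\langle\lambda,W(\lambda)-\zeta(w)\rangle=0. \tag{2.7}$$
Set $Gw=\sum_j\lambda_j(w)a_j$ and $T^{(k)}=I-G$. With $\lambda'=\lambda(w')$, relations (2.7) and (2.5) give
$$\langle Gw-Gw',w-w'\rangle=\langle\lambda-\lambda',\zeta(w)-\zeta(w')\rangle\ge\langle\lambda-\lambda',W(\lambda)-W(\lambda')\rangle\ge\|Gw-Gw'\|^2.$$
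So $T^{(k)}$ is firmly nonexpansive.

Next we show that
$$\Phi(\lambda(w))=h_k(w). \tag{2.8}$$
For every $j$ we have $\zeta_j(w)\le W_j(\lambda)\le\Phi(\lambda)$, so $0\le h_k(w)\le\Phi(\lambda)$. This settles the case $\lambda=0$. Otherwise, the last index $j$ with $\lambda_j>0$ satisfies $\zeta_j(w)=W_j(\lambda)=\Phi(\lambda)$.

By (2.8), $\|Gw\|=|\lambda|_*\ge c\,h_k(w)$ in case (a), and $\|Gw\|=h_k(w)/\theta$ in case (b). In both cases $Gw=0$ exactly when $h_k(w)=0$. The point $w-h_k(w)e_0/c$ belongs to $\{h_k=0\}$, so the distance from $w$ to this set is at most $h_k(w)/c$. This gives the two regularity constants.

Finally, suppose that $k\le l$ and $h_l(w)=h_k(w)$. Extend the solution of (2.7) by zeros to a vector of $\mathbb R^l$. The first $k$ components of $W$ do not change. For $j>k$, (2.8) gives $W_j=h_k(w)\ge\zeta_j(w)$. Hence the extended vector solves (2.7) in dimension $l$, and uniqueness yields (2.4). □

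The last lemma is a version of the usual resisting oracle argument.

**Lemma 2.4** *Let $m>n$ and $0<\delta<1/m$. Let $\Pi_1\ge\Pi_2\ge\cdots$ be orthogonal projections in $H_2$ that tend strongly to zero. Suppose that firmly nonexpansive mappings $T_{i_1\dots i_k}$ are given for all $1\le k\le m$ and $i_1<\dots<i_k$, and that*
$$T_{i_1\dots i_l}w=T_{i_1\dots i_k}w\quad\text{whenever }k\le l\text{ and }\|\Pi_{i_k}w\|<\delta. \tag{2.9}$$
*Then for every $n$-round method there are $i_1<\dots<i_m$ such that its output on $T_{i_1\dots i_m}$ satisfies $\|\Pi_{i_{n+1}}A\hat x\|<\delta$ with probability at least $1-m\delta$.*

*Proof* Write $T^{(0)}=I$, $T^{(k)}=T_{i_1\dots i_k}$ and $Z_{n+1}=\{A\hat x\}$. Suppose that $i_1,\dots,i_{k-1}$ have been chosen, where $k\le n+1$. The maximum of $\|\Pi_iw\|$ over the finite set $Z_k(T^{(k-1)})$ tends to zero for every outcome as $i\to\infty$. We can therefore choose $i_k$, larger than the previous indices, so that with probability at least $1-\delta$,
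$$Z_k(T^{(k-1)})\subset U_k:=\{w:\|\Pi_{i_k}w\|<\delta\}.$$
Choose the remaining indices arbitrarily. With probability at least $1-m\delta$, all $n+1$ inclusions hold.

On this event we show by induction on $k$ that $Z_k(T^{(l)})=Z_k(T^{(k-1)})$ for all $l\ge k-1$. This is clear for $k=1$. Suppose it holds up to $k\le n$. The open sets $U_j$ increase with $j$, so $Z_1(T^{(k)}),\dots,Z_k(T^{(k)})$ all lie in $U_k$. For $l\ge k$ we have $T^{(l)}=T^{(k)}$ on $U_k$, and hence $Z_{k+1}(T^{(l)})=Z_{k+1}(T^{(k)})$. In particular, $Z_{n+1}(T^{(m)})\subset U_{n+1}$. □

## 3 Main results

We prove the lower bounds first and then show that they are sharp. Throughout, $\gamma=\gamma(\kappa)$.

**Theorem 3.1** *Let $n\ge1$ and $1\le\kappa\le\infty$. Then*

(i) $\displaystyle\mathcal R_n(\kappa)\ge\frac{\gamma}{\sqrt{n+1}}$;

(ii) $\displaystyle\mathcal R_n(\kappa)\ge\mathcal R_n^{\rm c}(\kappa)\ge\max\Big\{\frac{\gamma}{2\sqrt{n+1}},\ \frac1{2(n+1)}\Big\}$;

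(iii) $\displaystyle\mathcal D_n(\kappa)\ge\frac{\sqrt{\kappa-1}}{\sqrt n+\sqrt\kappa}$ *if $\kappa<\infty$.*

*Proof* Let $H_1=\ell^2$, with orthonormal basis $e_1,e_2,\dots$, and let $u=0$. The bound $1/(2(n+1))$ is proved at the end. For the other bounds we may assume $\kappa>1$. Let $H_2=\mathbb Re_0\oplus H_1$, and let $A$ be the inclusion.

Fix $m>n$ and a small $\delta>0$ such that $\varepsilon_j=m^{-1/2}-2j\delta$ is positive for $j\le m$. Given $i_1<\dots<i_m$, apply Lemma 2.3 with $e'_j=e_{i_j}$. The point $p=-\sum_j\varepsilon_je_{i_j}$ has norm at most $1$, and $\zeta_j(Ap)=0$ for all $j$. Thus $\operatorname{dist}(u,\Gamma)\le1$.

Let $\Pi_i$ be the projection onto the closed span of $e_i,e_{i+1},\dots$. If $\|\Pi_{i_k}w\|<\delta$ and $j>k$, then
$$\zeta_j(w)-\zeta_k(w)=s\big(\langle w,e_{i_j}-e_{i_k}\rangle-2(j-k)\delta\big)<0.$$
So (2.4) implies (2.9). By Lemma 2.4, for any method we can choose the indices so that, with probability at least $1-m\delta$,
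$$\zeta_j(A\hat x)\ge s(\varepsilon_m-\delta),\quad n<j\le m. \tag{3.1}$$
Here we used $\langle A\hat x,e_0\rangle=0$. As $\delta\to0$, the probability tends to $1$ and the right side tends to $s/\sqrt m$.

(i) Use case (a) with $m=n+1$ and $c^{-2}=\min\{\kappa,2\}$. Then (3.1) gives $\mathcal R_n(\kappa)\ge sc/\sqrt{n+1}$, and $sc=\gamma$.

(ii) Use case (b) with $m=n+1$ and
$$\frac{s^2}{c^2}=\tau:=\min\Big\{\frac{\kappa-1}4,\frac15\Big\}.$$
Since $\tau\le1/5$, the regularity constant is
$$\kappa'=\frac{(1+\tau)^{3/2}}{1-\tau}\le\frac{(1+\tau)^2}{1-\tau}\le1+4\tau\le\kappa.$$
By (3.1),
$$\sqrt{n+1}\,\mathcal R_n^{\rm c}(\kappa)\ge s(c^2-s^2)=\frac{\sqrt\tau}{\kappa'}.$$
If $\kappa\le9/5$, the right side is at least $\sqrt{\kappa-1}/(2\kappa)=\gamma/2$. If $\kappa>9/5$, then $s^2=1/6$, and the right side equals $2/(3\sqrt6)>1/4\ge\gamma/2$.

(iii) Use case (a) with $c^{-2}=\kappa$ and $m=n+l$, where $l=\lceil\sqrt{n(\kappa-1)}\rceil$. The affine function $l^{-1}\sum_{j>n}\zeta_j$ is nonpositive on $Q$, and its gradient has norm $(c^2+s^2/l)^{1/2}$. Hence (3.1) gives
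$$\mathcal D_n(\kappa)^2\ge\frac{s^2}{(n+l)(c^2+s^2/l)}=\frac{\kappa-1}{n+\kappa-1+l+n(\kappa-1)/l}\ge\frac{\kappa-1}{(\sqrt n+\sqrt\kappa)^2}.$$

It remains to prove the bound $1/(2(n+1))$ in (ii). We use projections, which are $1$-regular and have convex displacement, and adapt the classical chain example [7].

Enlarge $H_2$ by a further orthonormal sequence $f_1,f_2,\dots$. Keep $A$ as the inclusion, and let $\Pi_i$ project onto the closed span of $\{e_l,f_l:l\ge i\}$. Put $m=n+1$. The vectors
$$a_1=\frac{e_{i_1}+f_{i_1}}2+\frac{e_0}{\sqrt2},\qquad a_j=\frac{e_{i_j}+f_{i_j}}2-\frac{e_{i_{j-1}}-f_{i_{j-1}}}2\quad(2\le j\le m)$$
are orthonormal. Define
$$\zeta_1(w)=\langle a_1,w\rangle+\frac1{2\sqrt m},\qquad\zeta_j(w)=\langle a_j,w\rangle-\delta\quad(j\ge2).$$
The projection onto $\{\zeta_1\le0,\dots,\zeta_k\le0\}$ is
$$T_{i_1\dots i_k}w=w-\sum_{j\le k}\max\{\zeta_j(w),0\}\,a_j.$$
Condition (2.9) holds, because $a_j$ lies in the range of $\Pi_{i_k}$ for $j>k$. The unit vector $-m^{-1/2}\sum_je_{i_j}$ belongs to $\Gamma$. On the event of Lemma 2.4, the mapping $T=T_{i_1\dots i_m}$ satisfies
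$$\sqrt m\,d_T(A\hat x)\ge\sum_{j=1}^m\zeta_j(A\hat x)=\frac{\langle\hat x,e_{i_m}\rangle}2+\frac1{2\sqrt m}-(m-1)\delta\ge\frac1{2\sqrt m}-m\delta.$$
Letting $\delta\to0$ completes the proof. □

For the upper bounds, let $\|A\|\le1$. By (2.1), $A^*GA$ is firmly nonexpansive, so $N=I-2A^*GA$ is nonexpansive. It fixes every point of $\Gamma$. Denote by $\mathcal H_K(x)$ the point $v_K$ of (2.3) for this $N$ and $v_0=x$. Put
$$b_i=\min\Big\{\frac{i+1}2,\,b^*\Big\},\qquad b^*=\begin{cases}\infty,&\kappa=1,\\ \dfrac{\kappa}{2(\kappa-1)},&1<\kappa\le2,\\ 1,&2<\kappa\le\infty.\end{cases}$$

**Theorem 3.2** *Let $\|A\|\le1$, let $T$ be firmly nonexpansive and $\kappa$-regular with $1\le\kappa\le\infty$, and let $\Gamma\ne\emptyset$. Fix an integer $K\ge1$ and $y_0=z_0=u$. For $i\ge1$ define*
$$\begin{cases}x_i=b_i^{-1}z_{i-1}+(1-b_i^{-1})y_{i-1},\\ y_i=\mathcal H_K(x_i),\\ z_i=P_{C_i}u.\end{cases} \tag{3.2}$$
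*Here, with $g_i=A^*GAy_i$ and $\rho_i=d_T(Ay_i)$, the set $C_i$ consists of all $v\in H_1$ such that*
$$\langle g_i,z_{i-1}-v\rangle\ge b_i\big(K\|g_i\|^2+\rho_i^2\big)-\kappa(b_i-1)\rho_i\rho_{i-1}, \tag{3.3}$$
$$\langle GAz_{i-1},A(z_{i-1}-v)\rangle\ge\|GAz_{i-1}\|^2, \tag{3.4}$$
$$\langle u-z_{i-1},v-z_{i-1}\rangle\le0. \tag{3.5}$$
*The last term of* (3.3) *is omitted when $b_i=1$. Then each iteration uses $K+2$ evaluations of $T$, all three sequences converge strongly to $P_\Gamma u$, and*
$$\min_{1\le i\le k}\rho_i^2\le\frac{\operatorname{dist}(u,\Gamma)^2}{K}\Big(\frac{\gamma^2}{k}+\frac1{k^2}\Big),\quad k\ge1. \tag{3.6}$$

*Proof* The point $y_i$ costs $K$ evaluations, and $GAy_i$ and $GAz_{i-1}$ cost one each. Put $p=P_\Gamma u$ and $R=\|u-p\|$.

We first show that $\Gamma\subset C_i$. For every $q\in Q$, Lemma 2.2 and (2.1) give
$$\langle GAy_i,Ax_i-q\rangle=\langle g_i,x_i-y_i\rangle+\langle GAy_i,Ay_i-q\rangle\ge K\|g_i\|^2+\rho_i^2. \tag{3.7}$$
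Let $v\in\Gamma$, $q'=P_QAy_{i-1}$ and $q=b_i^{-1}Av+(1-b_i^{-1})q'\in Q$. Then
$$A(z_{i-1}-v)=b_i(Ax_i-q)-(b_i-1)(Ay_{i-1}-q').$$
Take the inner product with $GAy_i$. By (3.7) and, when $b_i>1$, the bound $\|Ay_{i-1}-q'\|\le\kappa\rho_{i-1}$, we obtain (3.3). Inequality (3.4) follows from (2.1). Inequality (3.5) is trivial for $i=1$, and follows by induction from $z_{i-1}=P_{C_{i-1}}u$ for $i>1$.

Thus (3.2) is well defined and $\|z_i-u\|\le R$. By (3.5) with $v=z_i$,
$$\|z_i-u\|^2\ge\|z_{i-1}-u\|^2+\|z_i-z_{i-1}\|^2,$$
and so
$$\sum_{i\ge1}\|z_i-z_{i-1}\|^2\le R^2. \tag{3.8}$$

Next we prove strong convergence. By (3.4) and (3.8), $\|GAz_{i-1}\|\le\|z_i-z_{i-1}\|\to0$. Every weak cluster point of $\{z_i\}$ therefore lies in $\Gamma$ and within distance $R$ of $u$, so it equals $p$. Together with $\|z_i-u\|\le\|p-u\|$, this gives $z_i\to p$. By Lemma 2.2,
$$\|y_i-p\|\le\|x_i-p\|\le(1-b_i^{-1})\|y_{i-1}-p\|+b_i^{-1}\|z_{i-1}-p\|.$$
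For any $\varepsilon>0$ and all large $i$ it follows that
$$(\|y_i-p\|-\varepsilon)_+\le(1-b_i^{-1})(\|y_{i-1}-p\|-\varepsilon)_+.$$
Since $\sum b_i^{-1}=\infty$, we get $y_i\to p$, and then $x_i\to p$.

We turn to (3.6). Expanding $\|z_{i-1}-z_i-2Kb_ig_i\|^2\ge0$ and using (3.3), we find
$$\|z_i-z_{i-1}\|^2\ge4K\big(b_i^2\rho_i^2-\pi_i\rho_i\rho_{i-1}\big), \tag{3.9}$$
where $\pi_i=\kappa b_i(b_i-1)$, with $\pi_i=0$ when $b_i=1$. We consider two cases.

Case 1: $\kappa>2$. Then all $b_i$ equal $1$, and (3.8) gives $\sum_i\rho_i^2\le R^2/(4K)$. This implies (3.6).

Case 2: $1\le\kappa\le2$. Fix $k$ and reset $\pi_{k+1}=0$. Note that $\pi_1=0$. By (3.8), (3.9) and $2\rho_i\rho_{i-1}\le\rho_i^2+\rho_{i-1}^2$,
$$\frac{R^2}{4K}\ge\sum_{i=1}^k\omega_i\rho_i^2,\qquad\omega_i=b_i^2-\frac{\pi_i+\pi_{i+1}}2. \tag{3.10}$$
Let $\varphi(b)=b(\kappa-(\kappa-1)b)$, so that $\omega_i=\varphi(b_i)-(\pi_{i+1}-\pi_i)/2$. Since $b_i\le b^*$, we have $\varphi(b_i)\ge\kappa b_i/2$. For $i<k$, the bound $0\le b_{i+1}-b_i\le1/2$ gives
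$$\pi_{i+1}-\pi_i=\kappa(b_{i+1}-b_i)(b_{i+1}+b_i-1)\le\kappa b_i.$$
Also $\pi_{k+1}-\pi_k\le0$. Hence all $\omega_i$ are nonnegative, and $\sum\omega_i=\sum\varphi(b_i)$. By (3.10), it now suffices to prove
$$\sum_{i=1}^k\varphi(b_i)\ge\frac{k^2}{4(1+\gamma^2k)}. \tag{3.11}$$
For $\kappa=1$ this follows from $\varphi(b_i)=(i+1)/2$. For $\kappa>1$ we have
$$\varphi(b_i)=\frac{1-(1-b_i/b^*)^2}{4\gamma^2},\qquad0\le1-\frac{b_i}{b^*}\le(1-\gamma^2i)_+\le\frac1{1+\gamma^2i}.$$
Consequently
$$\sum_{i=1}^k\varphi(b_i)\ge\frac1{4\gamma^2}\int_0^k\big(1-(1+\gamma^2t)^{-2}\big)\,dt=\frac{k^2}{4(1+\gamma^2k)}.$$
This proves (3.11) and the theorem. □

**Theorem 3.3** *For every $n\ge1$,*
$$\mathcal R_n(\kappa)\le\frac{\gamma}{\sqrt n}+\frac7n\quad(1\le\kappa\le\infty),\qquad\mathcal D_n(\kappa)\le\sqrt{\frac{\kappa-1}{n}}+\frac{7\kappa}n\quad(1\le\kappa<\infty).$$
*Both bounds are achieved by deterministic methods that use at most $n$ values of $T$ and no other oracle information. Hence, with absolute implied constants,*
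$$\mathcal R_n(\kappa)=\frac{\gamma(\kappa)}{\sqrt n}+O\Big(\frac1n\Big),\qquad\mathcal R_n^{\rm c}(\kappa)=\Theta\Big(\frac{\gamma(\kappa)}{\sqrt n}+\frac1n\Big),\qquad\mathcal D_n(\kappa)=\sqrt{\frac{\kappa-1}n}+O\Big(\frac\kappa n\Big).$$

*Proof* For $n\le7$ the output $u$ suffices. Let $n\ge8$, and put
$$t=\gamma\sqrt n\le\frac{\sqrt n}2,\qquad K=\lfloor t\rfloor+1,\qquad k=\Big\lfloor\frac n{K+2}\Big\rfloor,\qquad n'=n-K-1.$$
Then $n'\ge n-t-2>0$ and $k\ge n'/(K+2)$. Run $k$ iterations of (3.2) and return the point $y_i$, $1\le i\le k$, with the least residual. By (3.6),
$$d_T(A\hat x)^2\le\frac{\gamma^2n'(1+2/K)+(K+2)^2/K}{n'^2}\le\frac{t^2+3t+9}{n'^2}\le\Big(\frac{t+3}{n-t-2}\Big)^2.$$
The inequality $(t+3)/(n-t-2)\le(t+7)/n$ is equivalent to $(t+2)(t+7)\le4n$. It holds because $n/4+9\sqrt n/2+14\le4n$ for $n\ge8$. This proves the first bound. For $\kappa\le2$, multiplying it by $\kappa$ gives the second.

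Now let $2<\kappa<\infty$. We may assume that $A$ is an isometry. Indeed, replacing $A$ by $x\mapsto(Ax,(I-A^*A)^{1/2}x)$ and $T$ by $T\times I$ changes neither $\Gamma$, nor $\kappa$, nor the error.

Let $P=AA^*$, and write $w^\perp=(I-P)w$. Apply (2.3), with $v_0=Au$, to the nonexpansive mapping
$$N=\Big(P+\Big(1-\frac2\kappa\Big)(I-P)\Big)(2T-I).$$
Put $v=v_n$, $r=r_n$ and $w=Gv$, and return $\hat x=A^*v$. A direct calculation gives
$$r=w+\frac{v^\perp-2w^\perp}{\kappa}. \tag{3.12}$$
Let $p=P_\Gamma u$. By (2.1) and (3.12) for the first inequality below, and by Lemma 2.2 for the second,
$$\frac{(\kappa-1)\|w\|^2+\|v^\perp-w^\perp\|^2}{\kappa}\le\langle r,v-Ap\rangle\le\|r\|-n\|r\|^2\le\frac1{4n}. \tag{3.13}$$
In particular, $\|r\|\le1/n$. From (3.12) we also have
$$v^\perp+(\kappa-2)w^\perp=\kappa r^\perp,\qquad(\kappa-1)w+(v^\perp-w^\perp)=(\kappa-1)Pr+\kappa r^\perp, \tag{3.14}$$
and both right sides have norm at most $\kappa/n$.

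Put $\beta=\big(\|w\|-\frac{\kappa}{(\kappa-1)n}\big)_+$. The second identity in (3.14) gives $\|v^\perp-w^\perp\|\ge(\kappa-1)\beta$. Then (3.13) yields $(\kappa-1)\beta^2\le1/(4n)$. Finally, by regularity and the first identity in (3.14),
$$\operatorname{dist}(A\hat x,Q)\le\|v^\perp\|+\kappa\|w\|\le2(\kappa-1)\|w\|+\frac\kappa n\le\sqrt{\frac{\kappa-1}n}+\frac{3\kappa}n.$$
The asymptotic statements follow by comparison with Theorem 3.1. □

In particular, no fixed positive relative error in the gradient formula (1.2) is small enough to preserve acceleration.

**Corollary 3.4** *Let $0<\eta\le\sqrt3/2$, let $A$ be the inclusion of $\ell^2$ in $\mathbb R\oplus\ell^2$, and let $u=0$. For every $n$-round method there is a firmly nonexpansive $T$ with convex displacement, satisfying* (2.2) *and $\operatorname{dist}(u,\Gamma)\le1$, such that*
$$\mathbb E\|(I-T)A\hat x\|\ge\frac{\eta}{4\sqrt{n+1}}.$$

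*Proof* Take $\kappa=(1-\eta^2)^{-1/2}\le2$. Then $\gamma^2=\eta^2/(\kappa+1)\ge\eta^2/3$, so $\gamma/2>\eta/4$. Use the mappings of case (b) in the proof of Theorem 3.1(ii), with $\delta$ small enough. They satisfy (2.2) by Lemma 2.1(i). □

**Remark 3.5** With $S=I$ and $T_1=T_2=T$, the first $n$ iterations of the algorithm of [5] form a $2n$-round method. By Theorem 3.1(ii), its normalized worst-case residual under the hypotheses of [5] is at least $1/(4\sqrt{2n+1})$, whatever the control sequences.

In the other direction, Theorems 3.2 and 3.3 apply to the full problem of [5]. One uses the mapping $S\times T_1\times T_2$ and rescales the operator $x\mapsto(x,Ax,Ax)$, whose norm is at most $(1+2\|A\|^2)^{1/2}$. The product is $\kappa$-regular when its three factors are. Unlike the stepsizes of [3, 5], our methods need an upper bound for $\|A\|$.

**Remark 3.6** The hard mappings depend on $n$ and on the method, so the lower bounds do not exclude faster eventual convergence on an individual problem. For convex displacement, we have located the lower and upper limits of $\sqrt n\,\mathcal R_n^{\rm c}(\kappa)$ only within $[\gamma(\kappa)/2,\gamma(\kappa)]$. We do not know their exact values for $\kappa>1$.
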